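# Multi-group learning when only some groups are realizable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-group learning is studied when an unknown subfamily of the groups is realizable and the learner must be accurate on every group in that subfamily. For a fixed family of groups and a fixed hypothesis class, the exponent of $1/\epsilon$ in the sample complexity is shown to lie in $\{0\}\cup[1,3/2]\cup\{2,\infty\}$, and every value in this set is attained. In particular, any sample complexity $o(\epsilon^{-2})$ improves to $\epsilon^{-3/2}$, up to logarithmic factors. A single combinatorial configuration decides the side of this gap on which a learnable problem falls. The gap disappears if different groups may use different hypothesis classes.

## 1 Introduction

In *multi-group learning* (Rothblum and Yona, 2021), one classifier must compete with a benchmark class $\mathcal H$ on each member of a family $\mathcal G$ of possibly overlapping subpopulations, or groups. A group is *realizable* if some hypothesis in $\mathcal H$ makes no errors on it.

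Ardeshir, Deng, Hsu, and Liu (2026) studied the case in which every group is realizable. They introduced the class $\mathcal C_{\mathcal G,\mathcal H}$ of concepts that agree on each group with some hypothesis. They showed that empirical risk minimization (ERM) over this class needs about $1/\epsilon$ examples when $\mathcal G$ and $\mathcal H$ have finite VC dimension. Bergam, Deng, and Hsu (2026) later removed the condition on $\mathcal G$.

This method relies on all of the groups at once. A single unrealizable group can leave $\mathcal C_{\mathcal G,\mathcal H}$ with no consistent concept. A learner who knew the realizable subfamily $\mathcal G'\subseteq\mathcal G$ could run ERM over $\mathcal C_{\mathcal G',\mathcal H}$ and keep the fast rate on those groups. We ask:

> *How many examples are needed to be accurate on every realizable group, if the learner is not told which groups are realizable?*

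Experience with ordinary binary classification suggests an answer of $1/\epsilon$, $1/\epsilon^2$, or infinity. We show that, apart from trivial and unlearnable problems, the possible exponents of $1/\epsilon$ are exactly
$$[1,\,3/2]\;\cup\;\{2\}.$$
Each of them occurs with noiseless labels and a hypothesis class of VC dimension one.

The main result is the gap between $3/2$ and $2$. We identify a configuration, called a *grid*, that forces $\Omega(\epsilon^{-2})$ examples if it occurs at all sizes. For every other learnable problem, we give a learner that uses $\epsilon^{-3/2}\operatorname{polylog}(1/\epsilon)$ examples. Its analysis rests on a structural fact: in the absence of large grids, the exceptions that a realizable group can make to a tentative labeling are captured by a small family of small sets.

### Relation to prior works

Group-realizability is due to Tosh and Hsu (2022). Under that assumption, Bergam et al. (2026) bound the error of ERM over $\mathcal C_{\mathcal G,\mathcal H}$ on all groups by $O(d\log^2 n/n)$, where $d$ bounds the VC dimension of $\mathcal H$ on each group. Thus no finite exponent above one occurs in that setting. They also prove a $\sqrt n$ penalty for leave-one-out transductive learning. Our examples share with theirs the device of taking edges as points and stars as groups, but our lower bounds hold for i.i.d. data.

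The work closest to our question is that of Sun, Chzhen, Ganassali, and Stoltz (2026). Their predictor attains the fast rate on each group that satisfies a Bernstein condition, including each realizable group, without knowing which groups these are. They treat finite classes, with an extension to VC classes, and obtain intermediate rates by weakening the noise condition. We allow arbitrary classes, and our intermediate rates come from the combinatorics of $(\mathcal G,\mathcal H)$ alone. In the agnostic setting, Okoroafor (2026) gives nearly matching bounds of order $\epsilon^{-2}$ for VC classes under closure conditions. We know of no earlier gap theorem for multi-group learning.

Several tools are borrowed. The counting step in Lemma 9 is a version of the list Sauer lemma (Daniely, Schapira, and Shahaf, 2015; Charikar and Pabbaraju, 2023). The idea of containers comes from Balogh, Morris, and Samotij (2015) and Saxton and Thomason (2015), although we do not need their theorems. Low-degree orientations and the passage from finite sequences to i.i.d. prediction follow Haussler, Littlestone, and Warmuth (1994).

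## 2 Setting

Let $\mathcal G\subseteq 2^{\mathcal X}$ and $\mathcal H\subseteq\{-1,1\}^{\mathcal X}$ be non-empty. To set measurability aside, we take $\mathcal X$ countable. For a distribution $D$ on $\mathcal X\times\{-1,1\}$, write
$$\operatorname{err}_g(f):=\Pr_{(x,y)\sim D}[\,x\in g\ \wedge\ f(x)\ne y\,].$$
This is the quantity bounded in Theorem 4 of Ardeshir et al. (2026). Dividing by the mass of $g$ gives the conditional error rate.

**Definition 1.** A group $g$ is *realizable* under $D$ if $\operatorname{err}_g(h)=0$ for some $h\in\mathcal H$. Let $\operatorname{Err}(f)$ be the supremum of $\operatorname{err}_g(f)$ over realizable groups, or zero if there are none. The *sample complexity* $n(\epsilon)$ is the least $n\ge1$ for which some learner, given $n$ i.i.d. examples from any $D$, returns $f$ with $\mathbb E\operatorname{Err}(f)\le\epsilon$. The *exponent* of $(\mathcal G,\mathcal H)$ is
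$$\limsup_{\epsilon\to0}\frac{\log n(\epsilon)}{\log(1/\epsilon)}.$$

Learners may be randomized and improper. Our upper bounds hold for every $D$, and our lower bounds use only deterministic labels. Implicit constants may depend on $(\mathcal G,\mathcal H)$.

Concepts in $\mathcal C_{\mathcal G,\mathcal H}$ are obtained by forbidding disagreements between the hypotheses assigned to overlapping groups. We will need to measure such disagreements. Write $h\triangle h':=\{x:h(x)\ne h'(x)\}$, and let
$$\Delta:=\{\,g\cap(h\triangle h') : g\in\mathcal G,\ h,h'\in\mathcal H\,\},\qquad \kappa:=\operatorname{VC}(\Delta).$$

Given disjoint sets called *rows*, a *partial transversal* is a subset of their union with at most one point in each row. A *transversal* has exactly one point in each row.

**Definition 2.** An *$s$-grid* is a set $U\subseteq\mathcal X$, partitioned into $s$ rows of $s$ points, with a labeling $b:U\to\{-1,1\}$ such that the following hold.

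1. For each row, there are $g\in\mathcal G$ and $h\in\mathcal H$ such that $g\cap U$ is that row and $h=b$ on it.
2. For each partial transversal $T$, there are $g\in\mathcal G$ and $h\in\mathcal H$ with $\{x\in g\cap U:h(x)\ne b(x)\}=T$.

Deleting rows and points shows that an $s$-grid contains grids of all smaller sizes. Large grids can occur even when $\kappa$ is small.

**Proposition 3.** *There is a pair $(\mathcal G,\mathcal H)$ with $\operatorname{VC}(\mathcal H)=1$ and $\kappa\le2$ that has an $s$-grid for every $s$.*

*Proof.* Let $\mathcal X=\mathbb N^2$, with rows $\{i\}\times\mathbb N$. Let $\mathcal H$ contain the constant $-1$ and, for each row, the function that is $+1$ exactly on that row. This class has VC dimension one. Let $\mathcal G$ consist of the rows and the finite partial transversals.

Each member of $\Delta$ is a row or a partial transversal with at most two points, so $\kappa\le2$. The set $[s]^2$ with $b\equiv1$ is an $s$-grid. ∎

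**Notation.** Fix $h_0\in\mathcal H$, and multiply all labels and hypotheses by $-h_0(x)$. This preserves $\Delta$, $n(\epsilon)$, and the sizes of grids. We may therefore assume that $\mathcal H$ contains the constant $-1$.

For a *pair* $p=(g,h)\in\mathcal G\times\mathcal H$, put
$$p^+:=g\cap\{h=1\},\qquad p^-:=g\cap\{h=-1\}.$$
The pair is *consistent* with a set of examples if $h$ correctly labels those that lie in $g$. For any pairs $p=(g,h)$ and $q=(g',h')$,
$$p^+\in\Delta,\qquad p^+\cap q^-=p^+\cap A\quad\text{with } A=g'\cap(h\triangle h')\in\Delta. \tag{1}$$
The sets $q^-$ themselves may form a class of infinite VC dimension.

## 3 Sample complexity

The following two theorems answer the question from the introduction.

**Theorem 4.** *Every $(\mathcal G,\mathcal H)$ falls into exactly one of the following cases.*

1. *If $\Delta\subseteq\{\emptyset,\mathcal X\}$, then $n(\epsilon)=1$.*
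2. *If $\Delta\not\subseteq\{\emptyset,\mathcal X\}$, $\kappa<\infty$, and the sizes of grids are bounded, then*
$$\Omega(\epsilon^{-1})\le n(\epsilon)\le O\big(\epsilon^{-3/2}\log^{21}(1/\epsilon)\big).$$
3. *If $\kappa<\infty$ and there are grids of all sizes, then*
$$\Omega(\epsilon^{-2})\le n(\epsilon)\le O\big(\epsilon^{-2}\log(1/\epsilon)\big).$$
4. *If $\kappa=\infty$, then $n(\epsilon)=\infty$ for all $\epsilon<1/8$.*

**Theorem 5.** *For each $\rho\in[1,3/2]\cup\{2\}$, there is a pair $(\mathcal G,\mathcal H)$ with $\operatorname{VC}(\mathcal H)=1$ and*
$$\Omega(\epsilon^{-\rho})\le n(\epsilon)\le O\big(\epsilon^{-\rho}\log(1/\epsilon)\big).$$

Hence the set of exponents is exactly $\{0\}\cup[1,3/2]\cup\{2,\infty\}$. Moreover, if $\epsilon^2n(\epsilon)\to0$ along even one sequence $\epsilon\to0$, then the upper bound in case 2 holds for all small $\epsilon$.

In the examples of Theorem 5, a learner who is told a subfamily $\mathcal G'$ with the target in $\mathcal C_{\mathcal G',\mathcal H}$ needs only $\epsilon^{-1}\operatorname{polylog}(1/\epsilon)$ examples, by the bound of Bergam et al. (2026). The polynomial loss comes entirely from not knowing $\mathcal G'$.

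The upper bound in case 2 is proved in Section 4, and Theorem 5 in Section 5. The rest of Theorem 4 is elementary and follows from two lemmas. The first is a standard consequence of the relative deviation inequalities of Vapnik and Chervonenkis (see Boucheron, Bousquet, and Lugosi, 2005, Theorem 5.1).

**Lemma 6.** *Let $\mathcal F$ be a class of events with shattering coefficients $\mathcal S(\mathcal F,\cdot)$, and let $P_n$ be the empirical distribution of $n$ independent draws from $P$. With probability at least $1-\delta$, every $F\in\mathcal F$ satisfies*
$$P(F)\le2P_n(F)+\tau,\qquad P_n(F)\le2P(F)+\tau,\qquad\text{where }\tau=\frac4n\ln\frac{8\,\mathcal S(\mathcal F,2n)}{\delta}.$$

The second expresses the difficulty of telling a row with no exceptions from a row with one unseen exception.

**Lemma 7.** *Let $U\subseteq\mathcal X$ be partitioned into $k$ non-empty rows of at most $t$ points, and let $b:U\to\{-1,1\}$. For a partial transversal $T$, let $D_T$ be uniform on $U$, with labels obtained by flipping $b$ on $T$. Suppose that under every $D_T$:*

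- *each row disjoint from $T$ is contained in a realizable group;*
- *$T$ is covered by at most $v$ realizable groups.*

*Then every learner with at most $|U|/2$ examples has $\mathbb E\operatorname{Err}(f)\ge\frac1{4(k+tv)}$ under some $D_T$.*

*Proof.* Draw $T$ at random. Independently, each row is missed with probability $1/2$ and otherwise contributes a uniformly random point. Let $M_1$ count the mistakes of $f$ in missed rows, and let $M_2$ count its mistakes in $T$. The assumptions give
$$M_1+tM_2\le(k+tv)\,|U|\operatorname{Err}(f).$$

Fix $x\in U$. With probability at least $1/2$, it is absent from the sample. Condition on such an unlabeled sample, on the learner's randomness, and on $T$ outside the row of $x$. That row is missed with probability $1/2$, and it contributes $x$ with probability at least $1/(2t)$. These two outcomes give the same training data and opposite labels at $x$. So the conditional expected contribution of $x$ to $M_1+tM_2$ is at least $1/2$. Summing over $x$ gives $\mathbb E[M_1+tM_2]\ge|U|/4$. ∎

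**Proof of Theorem 4, except for the upper bound in case 2.**

*Case 1.* If $\Delta=\{\emptyset\}$, all hypotheses agree on every group, and any of them will do. Otherwise $\mathcal X\in\mathcal G$, and $\mathcal H$ contains some $h$ together with $-h$. The condition on $\Delta$ then forces $\mathcal G\subseteq\{\emptyset,\mathcal X\}$ and $\mathcal H=\{h,-h\}$, so one example suffices.

*Case 2, lower bound.* Some set $g\cap(h\triangle h')$ contains a point $x_1$ and omits a point $x_0$. Give $x_1$ mass $1/(2n)$ and a uniformly random label. Give $x_0$ the remaining mass and the label $h(x_0)$. The group $g$ is realizable for both labels of $x_1$, and $x_1$ is unseen with probability at least $1/2$. The expected error on $g$ is therefore at least $1/(8n)$.

*Case 3.* Lemma 7 applies to an $s$-grid with $k=t=s$ and $v=1$. Thus $s^2/2$ examples leave expected error at least $1/(8s)$. This proves the lower bound and shows that cases 1 and 3 are disjoint.

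For the upper bound, let $t=\lceil\sqrt{n\ln n}\rceil$ and start with $W=\emptyset$. While some consistent pair $p$ has at least $t$ examples in $p^+\setminus W$, add $p^+$ to $W$. Predict $+1$ exactly on $W$.

The set $W$ is a union of at most $n/t$ members of $\Delta$. By Sauer's lemma, the events $\{x\in W,\,y=-1\}$ and $\{x\in p^+\setminus W\}$, over all such $W$ and all $p$, have log-shattering coefficient $O(t)$. For the chosen $W$, the first event contains no examples, and the second contains fewer than $t$ whenever $p$ is consistent. Every pair with zero error is almost surely consistent, and the classifier's errors on its group lie in these two events. Lemma 6 with $\delta=1/n$ gives $\mathbb E\operatorname{Err}(f)=O(t/n)$.

*Case 4.* Let $U$ be a large finite set shattered by $\Delta$. Then $U\subseteq g_0\cap(h_1\triangle h_2)$ for some $g_0,h_1,h_2$, and
$$2^{|U|}\le\big|\mathcal G|_U\big|\cdot\big|\mathcal H|_U\big|^2.$$
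If $U$ is large enough, Sauer's lemma shows that $\mathcal G$ or $\mathcal H$ shatters a set $U'\subseteq U$ of size $2n$. Take the uniform distribution on $U'$ and a uniformly random labeling. The learner's expected overall error is at least $1/4$.

If $\mathcal H$ shatters $U'$, then $g_0$ is realizable. If $\mathcal G$ shatters $U'$, then the points labeled according to $h_1$ and those labeled according to $h_2$ are the traces of two realizable groups. In either case, $\mathbb E\operatorname{Err}(f)\ge1/8$. ∎

## 4 Learning without grids

Throughout this section, $1\le\kappa<\infty$, and there is no $s_0$-grid, where $s_0\ge2$.

**Overview of the learner.** We first label a fixed sequence of $N$ points, allowing about $t$ mistakes per realizable group. Ignore logarithms for the moment. As in case 3, we greedily choose $k\le N/t$ sets $p^+$, whose union contains only about $k$ negative points. The danger is that one realizable group contains most of these points.

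Without grids, the negative points of such a group are captured by *containers* of size about $k$. About $k/t$ containers suffice for all realizable groups together. We defer the points in these containers and label the rest. About $k^2/t\le N^2/t^3$ points are deferred, which is at most $N/2$ once $t\approx N^{1/3}$. Recursing gives error rate $t/N\approx N^{-2/3}$.

**Notation.** Fix $x_1,\dots,x_N\in\mathcal X$ with $N\ge2$. We identify each subset of $\mathcal X$ with the set of indices of the points it contains. Let $\mathcal F$ be a family of partial transversals of some rows in $[N]$. An *$(s,m)$-box* of $\mathcal F$ consists of $m$-element subsets of $s$ distinct rows, all of whose transversals belong to $\mathcal F$.

**From boxes to grids.** A box is much less structured than a grid. It does not control the other points that a group contains. The next lemma extracts that control.

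**Lemma 8.** *Let $L\ge1$ be an integer, and set*
$$s:=2\kappa s_0,\qquad m:=\big(s+2^{s+1}s\,s_0(s_0+1)^s\big)L.$$
*Let $V$ be a set of pairs with $|p^+\cap q^-|\le L$ for all $p,q\in V$. Let $W_1,\dots,W_k\subseteq[N]$ be disjoint rows with $W_i\subseteq p_i^+$ and $p_i\in V$. Let $\mathcal F$ consist of the partial transversals contained in $q^-$ for some $q\in V$. Then $\mathcal F$ has no $(s,m)$-box.*

*Proof.* Suppose, after renumbering, that $B_1\subseteq W_1,\dots,B_s\subseteq W_s$ form a box. We construct an $s_0$-grid.

First delete $p_1^-\cup\dots\cup p_s^-$ from each $B_i$. This removes at most $sL$ points from each. Then shrink $B_i$ to a largest subset whose points have the same memberships in $p_1^+,\dots,p_s^+$. Now each $B_i$ is contained in or disjoint from each $p_j^+$, and
$$|B_i|\ge m':=2s\,s_0(s_0+1)^sL.$$

For every transversal $T$ of $B_1,\dots,B_s$, fix $q_T\in V$ with $T\subseteq q_T^-$. Draw $z_{i,a}$ uniformly from $B_i$, independently for $i\in[s]$ and $a\in\{0,\dots,s_0\}$. For $\sigma\in\{0,\dots,s_0\}^s$, let $T_\sigma:=\{z_{i,\sigma_i}:i\in[s]\}$.

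If $a\ne\sigma_i$, then $z_{i,a}$ is independent of $T_\sigma$, so it lies in $q_{T_\sigma}^-$ with probability at most $L/m'$. There are $s\,s_0(s_0+1)^s$ such triples $(\sigma,i,a)$. By a union bound, some outcome satisfies
$$z_{i,a}\in q_{T_\sigma}^-\iff a=\sigma_i\qquad\text{for all }\sigma,i,a. \tag{2}$$
Fix this outcome. Any two of the $z_{i,a}$ are separated by a set in (2), so they index distinct points of $\mathcal X$.

No $p_j^+$ contains $\kappa+1$ of the sets $B_i$. Otherwise, by (1) and (2), $\Delta$ would shatter the corresponding points $z_{i,0}$. Join distinct $i,j\in[s]$ if $B_i\subseteq p_j^+$ or $B_j\subseteq p_i^+$. Since $B_j\subseteq p_j^+$, this graph has at most $(\kappa-1)s$ edges. By Turán's theorem, it has an independent set of size at least $s/(2\kappa-1)\ge s_0$. Take one, $I$, of size $s_0$, and let
$$U:=\{z_{i,a}:i\in I,\ 1\le a\le s_0\},\qquad b\equiv1.$$

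For $i\in I$, the set $p_i^+$ meets $U$ exactly in row $i$, and $p_i^-$ misses $U$. By (2), every partial transversal of $U$ equals $q^-_{T_\sigma}\cap U$ for some $\sigma$, where $\sigma_i=0$ on the rows it misses. So $U$ is an $s_0$-grid, a contradiction. ∎

**Containers.** A family without boxes has about as few large members as it would if the rows had length $2m$. Peeling turns this count into containers.

**Lemma 9.** *Let $\mathcal F$ be a family of partial transversals of $k$ rows in $[N]$. Suppose that it is closed under subsets and has no $(s,m)$-box, where $s,m\ge2$. Let $r:=\lceil ms\log_2N\rceil$. There is a family $\mathcal K\ni\emptyset$ of at most $N^r$ subsets of the union of the rows, each of size at most $2mk$, such that*
$$|F|\le r\Big(1+\max_{K\in\mathcal K}|F\cap K|\Big)\qquad\text{for all }F\in\mathcal F.$$

*Proof.* Let $\mathcal T$ be any family of transversals of $\ell$ rows. A *sub-box* of $\mathcal T$ is a choice of $m$-element subsets of some of these rows, possibly none, such that each of its transversals extends to a member of $\mathcal T$. We claim that $|\mathcal T|$ is at most $m^\ell$ times the number of sub-boxes.

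This is clear for $\ell=0$. For the inductive step, split $\mathcal T$ according to the point $z$ in the last row, and delete that point to obtain families $\mathcal T_z$. A sub-box shared by exactly $a\ge1$ of these families yields $1+\binom am$ sub-boxes of $\mathcal T$: itself, and its extensions by $m$ of those $a$ points. Different sub-boxes yield different ones. Since $a\le m\big(1+\binom am\big)$, the claim follows.

Apply the claim to the members of $\mathcal F$ that are transversals of $r$ fixed rows. Their sub-boxes use fewer than $s$ rows, so there are at most $N^{ms}\le2^r$ sub-boxes. Hence at most $(2m)^r$ members of $\mathcal F$ are transversals of these rows. In total, at most $(2mk)^r$ ordered $r$-tuples of distinct points form a member of $\mathcal F$.

It follows that for every non-empty family $\mathcal E$ of $r$-element members of $\mathcal F$, some $(r-1)$-set is contained in at least one and at most $2mk$ members of $\mathcal E$. Otherwise, order one member and replace its entries in turn, always staying in $\mathcal E$. Each step has more than $2mk$ choices, which produces more than $(2mk)^r$ distinct tuples.

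Start with $\mathcal E$ equal to all $r$-element members of $\mathcal F$. Choose such an $(r-1)$-set $T$, record
$$K_T:=\{z:T\cup\{z\}\in\mathcal E\},$$
and delete the members containing $T$. Repeat until $\mathcal E$ is empty. Let $\mathcal K$ consist of $\emptyset$ and the recorded sets. No $T$ is used twice, so $|\mathcal K|\le N^r$.

Now take $F\in\mathcal F$. We may assume $|F|\ge r$. Each $r$-subset of $F$ has the form $T\cup\{z\}$ with $T\subseteq F$ and $z\in F\cap K_T$. Therefore
$$\binom{|F|}{r}\le\binom{|F|}{r-1}\max_{K\in\mathcal K}|F\cap K|,$$
which says that $(|F|-r+1)/r\le\max_K|F\cap K|$. ∎

**Labeling a fixed sequence.** Let $J:=\lfloor\log_2N\rfloor+1$ and $\pi:=1/(2J+2)$. Draw independent *batches* $S_0,\dots,S_J\subseteq[N]$, each containing every index independently with probability $\pi$.

**Lemma 10.** *There is a procedure that sees $x_1,\dots,x_N$, the batches, and only the labels in the batches, and outputs $\hat y_1,\dots,\hat y_N$ with the following guarantee. For any labels $y_1,\dots,y_N$, with probability at least $1-(J+1)/N$, every pair $(g,h)$ consistent with all $N$ examples satisfies*
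$$|\{i:x_i\in g,\ \hat y_i\ne y_i\}|=O(N^{1/3}\log^{13}N).$$

*Proof.* For a fixed $Z\subseteq[N]$, the Chernoff bound gives $\Pr[\,|Z\cap S_j|<\pi|Z|/2\,]\le e^{-\pi|Z|/8}$. So, for any family of at most $M$ sets chosen independently of $S_j$, with probability at least $1-1/N$ all of its members satisfy
$$|Z|\le\frac{2|Z\cap S_j|+8\ln(MN)}{\pi}. \tag{3}$$

Let $Y^-:=\{i:y_i=-1\}$, and let $V$ be the set of pairs consistent with $S_0$. Apply (3) to $S_0$ and the sets $A\cap A'$ and $A\cap Y^-$, for $A,A'\in\Delta$. There are at most $M_0:=2(N+1)^{2\kappa}$ of them. For $p,q\in V$, both $p^+\cap q^-$ and $p^+\cap Y^-$ miss $S_0$. By (1), with probability at least $1-1/N$,
$$|p^+\cap q^-|\le L\quad\text{and}\quad|p^+\cap Y^-|\le L\qquad\text{for all }p,q\in V, \tag{4}$$
where $L:=\lceil8\ln(M_0N)/\pi\rceil$. We assume (4) from now on. If a step below cannot be carried out, the procedure outputs arbitrary labels.

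Take $s,m,r$ from Lemmas 8 and 9, and set $t:=\lceil(4mLN)^{1/3}\rceil$. Then
$$L,m=O(\log^2N),\qquad r=O(\log^3N),\qquad t=O(N^{1/3}\log^{4/3}N).$$
Let $R_1:=[N]$. For $j=1,\dots,J$, perform the following steps, breaking ties by a fixed rule.

1. Greedily choose $p_1,p_2,\ldots\in V$ such that each row $W_i:=(p_i^+\cap R_j)\setminus\bigcup_{i'<i}W_{i'}$ has at least $t$ points. Stop when no choice remains. Let $k$ be the number of rows, and let $W$ be their union.
2. Form the family $\mathcal F$ of Lemma 8 and its containers $\mathcal K$ from Lemma 9.
3. Start with $R_{j+1}=\emptyset$. While some $K\in\mathcal K$ contains at least $t$ points of $(S_j\cap Y^-)\setminus R_{j+1}$, add all of $K$ to $R_{j+1}$.
4. Predict $-1$ on $R_j\setminus W$ and $+1$ on $W\setminus R_{j+1}$.

*Every point is labeled.* We have $k\le|R_j|/t$, and $|W\cap Y^-|\le kL$ by (4). So step 3 adds at most $kL/t\le NL/t^2\le t$ containers, and
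$$|R_{j+1}|\le2mk\cdot\frac{kL}{t}\le\frac{2mL|R_j|^2}{t^3}\le\frac{|R_j|}{2}.$$
Hence $R_{J+1}=\emptyset$.

*Few negative points of any container are left behind.* The family $\mathcal K$ in round $j$ is determined by $S_0,\dots,S_{j-1}$. Apply (3) to $S_j$ and the at most $N^{r(t+1)}$ sets
$$(K\cap Y^-)\setminus(K_1\cup\dots\cup K_t),\qquad K,K_1,\dots,K_t\in\mathcal K.$$
By the stopping rule in step 3, except with probability $1/N$,
$$|(K\cap Y^-)\setminus R_{j+1}|=O(tr\log^2N)\qquad\text{for all }K\in\mathcal K. \tag{5}$$

*Counting mistakes.* Let $p$ be consistent with all $N$ examples, so that $p\in V$. In round $j$, the mistakes on $p^+$ lie in $(p^+\cap R_j)\setminus W$. There are fewer than $t$ of them, by step 1.

The mistakes on $p^-$ form the set $Z:=(p^-\cap W)\setminus R_{j+1}\subseteq Y^-$. By (4), $Z$ has at most $L$ points in each row. It therefore contains a partial transversal $F$ with $|F|\ge|Z|/L$. Since $F\subseteq p^-$, we have $F\in\mathcal F$. Lemma 9 and (5) give $|Z|=O(Lr^2t\log^2N)$.

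Summing over the $J$ rounds proves the bound. The total failure probability is at most $(J+1)/N$. ∎

**Proof of the upper bound in case 2 of Theorem 4.** Given $N-1$ examples, draw a uniform index $I\in[N]$ and the batches, conditioned on $I$ belonging to no batch. Define $f(x)$ by inserting $x$ at position $I$ and returning the label $\hat y_I$ from Lemma 10. The unknown label of $x$ is never read.

The conditioning event is independent of the data and has probability $(1-\pi)^{J+1}\ge1/2$. A pair with zero error is almost surely consistent with the training examples and an independent test example. Hence, for each fixed realizable $g$,
$$\mathbb E\operatorname{err}_g(f)\le\eta,\qquad\eta:=\frac2N\Big(O(N^{1/3}\log^{13}N)+J+1\Big). \tag{6}$$

It remains to control all realizable groups simultaneously. Let $P$ be the input marginal, and let $c^*(x)$ be a most likely label of $x$. On every realizable group, $y=c^*(x)$ almost surely. Define
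$$Q:=\{x:\Pr[f(x)\ne c^*(x)]\ge1/4\},$$
where the probability is over the training data and the learner's randomness. The set $Q$ is not random. By (6), $P(g\cap Q)\le4\eta$ for every realizable $g$.

Let $\bar f$ be the majority vote of an odd number $M$ of independently trained copies of $f$. For $x\notin Q$, Hoeffding's inequality gives $\Pr[\bar f(x)\ne c^*(x)]\le e^{-M/8}$. Thus
$$\mathbb E\operatorname{Err}(\bar f)\le4\eta+\mathbb E\,P\big(\{\bar f\ne c^*\}\setminus Q\big)\le4\eta+e^{-M/8}.$$
This is at most $\epsilon$ for suitable $M=O(\log(1/\epsilon))$ and $N=O(\epsilon^{-3/2}\log^{20}(1/\epsilon))$. ∎

## 5 Intermediate exponents

For $\rho=1$, Theorem 5 is the classical result for thresholds with $\mathcal G=\{\mathcal X\}$. For $\rho=2$, it follows from Proposition 3 and Theorem 4. The remaining values can be written as
$$\rho=\frac{1+2\beta}{1+\beta},\qquad\beta\in(0,1].$$

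**Overview of the construction.** In Proposition 3, one group can collect the exceptions from all rows. We now require the exceptions in a group to share a column. The points are the edges of a bipartite graph between rows and columns, and the density of this graph sets the exponent.

**Lemma 11.** *For each $\beta\in(0,1]$ there is a constant $C$ such that, for all large $v$, some simple bipartite graph $\Gamma_v$ has the following properties.*

1. *It has $\lfloor v^{1+\beta}\rfloor$ left vertices and $v$ right vertices, and all left degrees lie in $[v^\beta/2,\,2v^\beta]$.*
2. *For each $z\ge1$, any $z$ left and $z$ right vertices span fewer than $Cz^{1+\beta}$ edges.*

*Proof.* For $\beta=1$, take the complete bipartite graph and $C=2$. Otherwise, include each edge independently with probability $v^{\beta-1}$, and let $C:=\max\{e^2,3/(1-\beta)\}$. By Chernoff bounds, the degree condition holds with probability tending to one.

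For $z\le v$, there are at most $\big(e^2z^\beta(v/z)^3\big)^z$ choices of the two vertex sets. A binomial variable with mean $\mu$ is at least $a\ge\mu$ with probability at most $(e\mu/a)^a$. So the second property fails at $z$ with probability at most
$$\Big[e^2z^\beta(v/z)^3\big(e^{-1}(z/v)^{1-\beta}\big)^{Cz^\beta}\Big]^z\le\big[e^2z^\beta e^{-Cz^\beta}\big]^z\le e^{-5z}.$$
These bounds sum to less than $1/2$. ∎

**Construction.** Let $\Gamma$ be the disjoint union of the graphs $\Gamma_v$, and let $\mathcal X$ be its edge set. The edges at a left vertex form a *row*, and those at a right vertex form a *column*. Let $\mathcal H$ contain the constant $-1$ and, for each row, the function that is $+1$ exactly on that row. As before, $\operatorname{VC}(\mathcal H)=1$. Let $\mathcal G$ consist of the rows and all subsets of columns.

We use the following consequence of Lemma 11.

> **Charging.** The edges in any $u$ columns can each be charged to their row or their column, so that no row or column is charged more than $Cu^\beta$ times.

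Indeed, every non-empty set of these edges has a vertex of positive degree at most $Cu^\beta$. Otherwise, take a connected component, and let $z\le u$ be the size of its smaller side. Any $z$ vertices on the other side would send more than $Cz^{1+\beta}$ edges to it. We may therefore repeatedly charge a low-degree vertex for its remaining edges and delete them.

The *charging rule* predicts $-1$ on an edge charged to its row and $+1$ on an edge charged to its column.

**Proof of Theorem 5.** For the lower bound, apply Lemma 7 to the edges of $\Gamma_v$, with $b\equiv1$ and $t=2v^\beta$. A row disjoint from $T$ is realizable, as is the part of $T$ in each of the $v$ columns. There are at least $v^{1+2\beta}/4$ edges. So $v^{1+2\beta}/8$ examples leave expected error at least $1/(12v^{1+\beta})$, and $n(\epsilon)=\Omega(\epsilon^{-\rho})$.

For the upper bound, take two samples of size $n$ and proceed as follows.

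- Select each row that has at least $\epsilon n$ examples in the first sample, none of them negative. Let $W$ be the union of the selected rows.
- Call a column *heavy* if its intersection with $W$ contains at least $\epsilon n$ negative examples from the second sample. Charge the edges of the heavy columns.
- On a point seen in the first sample, repeat an observed label. On an unseen point outside $W$, predict $-1$. On an unseen point of $W$, use the charging rule if its column is heavy, and predict $+1$ otherwise.

Apply Lemma 6 to the first sample, for the single points, the rows, and the negative parts of rows. Apply it to the second sample, for the negative part of $W$ and its intersections with columns. Each of these families consists of disjoint events. So, with probability at least $1-1/n$, all the inequalities hold with $\tau=O(\log n/n)$.

On this event, each unseen point has mass at most $\tau$. There are at most $1/\epsilon$ selected rows, each with negative mass at most $\tau$. The second sample therefore has at most $3n\tau/\epsilon$ negative examples in $W$, so the number of heavy columns is
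$$u\le3\tau/\epsilon^2.$$

Now consider a realizable group. Its seen points are labeled correctly, and there are three possibilities.

- A negative row is not selected, so it has no error.
- A positive row that is not selected has mass at most $2\epsilon+\tau$. If it is selected, its errors are unseen edges charged to it, with total mass at most $Cu^\beta\tau$.
- A subset of a column has at most one positive point in the support, which contributes error at most $\tau$. Its negative points can be mislabeled only inside $W$. They contribute at most $2\epsilon+\tau$ if the column is not heavy, and at most $Cu^\beta\tau$ if it is.

Consequently,
$$\operatorname{Err}(f)\le2\epsilon+2\tau+C\,(3\tau/\epsilon^2)^\beta\,\tau.$$
This is $O(\epsilon)$ once $\tau\le\epsilon^\rho$, which holds for some $n=O(\epsilon^{-\rho}\log(1/\epsilon))$. Adding the failure probability and rescaling $\epsilon$ completes the proof. ∎

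**Group-specific benchmarks.** Section 4 used one hypothesis $h_0$ as a reference on all groups, through (1). Some use of a shared class is necessary. Suppose each group $g$ has its own class $\mathcal H_g$, and call $g$ realizable when a member of $\mathcal H_g$ has zero error on it.

**Proposition 12.** *With group-specific hypothesis classes, every exponent in $(1,2]$ occurs.*

*Proof.* Use the same graph $\Gamma$. The groups are the subsets of rows, with benchmark $+1$, and the subsets of columns, with benchmark $-1$. A set of both kinds gets both benchmarks. We show that the exponent is $1+\beta$.

For the lower bound, take the uniform distribution on the edges in $v$ rows of $\Gamma_v$, with a uniformly random labeling. There are at least $v^{1+\beta}/2$ such edges. The positive parts of these rows and the negative parts of the columns are $2v$ realizable groups that cover the support. With at most $v^{1+\beta}/4$ examples, the expected overall error is at least $1/4$, so $\mathbb E\operatorname{Err}(f)\ge1/(8v)$.

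For the upper bound, call a column heavy if it contains at least $\epsilon n$ examples. There are at most $1/\epsilon$ heavy columns. Repeat observed labels, use the charging rule on unseen edges of heavy columns, and predict $+1$ elsewhere. By Lemma 6, with probability at least $1-1/n$, unseen points have mass at most $\tau=O(\log n/n)$, and columns that are not heavy have mass at most $2\epsilon+\tau$. Then
$$\operatorname{Err}(f)\le2\epsilon+\tau+C\epsilon^{-\beta}\tau,$$
which is $O(\epsilon)$ once $\tau\le\epsilon^{1+\beta}$. ∎

## 6 Discussion and future directions

When all groups are realizable, the VC dimension of $\mathcal G$ has no bearing on learnability, because each added group also constrains the target. When the realizable groups are unknown, those constraints are unavailable. The sample complexity can then be nearly squared, or become infinite, and Theorems 4 and 5 list all the exponents that can result.

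The intermediate behavior in our examples relies on hypotheses that differ from one another only locally. If $\mathcal H$ contains a hypothesis and its negation, then $\mathcal G\subseteq\Delta$, and a family of groups with infinite VC dimension is unlearnable.

Three matters remain open. Theorem 4 does not give a combinatorial formula for the exponent of a particular pair within $[1,3/2]$. The logarithmic factors in case 2, and the dependence of its constant on $\kappa$ and $s_0$, have not been optimized. Finally, the learner of Section 4 constructs containers by enumeration, and we do not know whether its rate can be achieved efficiently with an optimization oracle.

## References

N. Ardeshir, S. Deng, D. Hsu, and J. Liu. Group-realizable multi-group learning by minimizing empirical risk. *ALT*, 2026. arXiv:2601.16922.

J. Balogh, R. Morris, and W. Samotij. Independent sets in hypergraphs. *Journal of the American Mathematical Society*, 28, 2015.

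N. Bergam, S. Deng, and D. Hsu. The price of multi-group transductive learning. arXiv:2606.04423, 2026.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

M. Charikar and C. Pabbaraju. A characterization of list learnability. *STOC*, 2023.

A. Daniely, M. Schapira, and G. Shahaf. Inapproximability of truthful mechanisms via generalizations of the VC dimension. *STOC*, 2015.

D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115, 1994.

P. Okoroafor. Sample-optimal multi-group learning with an ERM oracle. arXiv:2610.15916, 2026.

G. N. Rothblum and G. Yona. Multi-group agnostic PAC learnability. *ICML*, 2021.

D. Saxton and A. Thomason. Hypergraph containers. *Inventiones Mathematicae*, 201, 2015.

H. Sun, E. Chzhen, L. Ganassali, and G. Stoltz. A general condition for fast rates in multi-group learning. arXiv:2610.26198, 2026.

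C. Tosh and D. Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. *ICML*, 2022.
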